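# Generative Modeling under Misspecification: The Optimal Approximation Factor in Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for generative models usually bound the Wasserstein-2 error by a multiple of the approximation error of the model class, plus a term that vanishes with the sample size. We determine the smallest multiple attainable with a sample size polynomial in the dimension. It is $\sqrt2$ if the learner may output any distribution, $\sqrt3$ in root mean square if it draws a model from the class at random, and $\sqrt5$ if it must return one model that is good with high probability. For $m$ models on a set of diameter $D$, each factor is reached up to additive error $\epsilon$ with $\mathcal O(D^4\epsilon^{-4}\log m)$ samples, which is optimal. Any smaller factor requires $2^{\Omega(d)}$ samples in dimension $d$, even for two models. For models generated by Lipschitz flows, every factor above $\sqrt2$ is reached at the faster rate $\epsilon^{-2}$. Our main algorithm uses one sample per step and no empirical risk minimizer. We analyze it by splitting its error into approximation, statistical and optimization terms, after adding the energy of a regression velocity to the transport cost.

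## 1 Introduction

A class of generative models almost never contains the data distribution. A useful guarantee therefore compares the learned distribution with the best member of the class. The constant in this comparison, called the *approximation factor*, matters because it multiplies a part of the error bound that does not decrease with more data.

In total variation the optimal factor is known. It is $3$ for learners that select a member of the class and $2$ for unrestricted learners (Yatracos, 1985; Bousquet et al., 2019). Flow-based models, however, are usually analyzed in the Wasserstein-2 distance $W_2$. This distance is not an integral probability metric, so the methods developed for total variation do not apply directly. Classical tests give the factor $3$ in $W_2$. To our knowledge, no smaller factor was known, and the optimal one had not been determined for either kind of learner.

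Empirical risk minimization (ERM) does not solve the problem. Suppose that the data are uniform on $\{0,1\}^d$, and that the class consists of this distribution and the point mass at the center of the cube. With $2^{o(d)}$ samples, the squared distance from the empirical measure is at least $(1/2-o(1))d$ for the true distribution and only $d/4$ for the point mass. ERM thus selects the wrong model although the class contains the right one. This leads to the following question:

*How close to the best model in its class can a learner come in $W_2$, without a number of samples exponential in the dimension?*

We answer it exactly. Our starting point is the analysis of flow matching by Gaur et al. (2025). They replace ERM by an iteration that consumes one sample per step, hold the approximation error of the class fixed, and bound the statistical and optimization errors separately. They do not study the constant in front of the approximation error. We apply their plan directly to $W_2^2$, in a form that loses no constant. The additional ingredient is a transport cost that penalizes the velocity learned by flow matching at time zero. The penalty cancels the cross term that a triangle inequality would have to bound.

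Our contributions are as follows.

- **Optimal factors.** We prove matching upper and lower bounds of $\sqrt2$, $\sqrt3$ and $\sqrt5$ for the three kinds of learner. The only assumption is bounded support.
- **Optimal sample complexity.** All three factors are attained with $\mathcal O(D^4\epsilon^{-4}\log(m/\delta))$ samples in every dimension. The dependence on $D$, $\epsilon$ and $m$ cannot be improved.
- **A faster rate for flows.** If the models satisfy a Poincaré inequality, the dependence on $\epsilon$ improves to $\epsilon^{-2}$ for every factor above $\sqrt2$. The data distribution needs no regularity.

These results concern sample complexity. We do not claim polynomial running time.

### 1.1 Related Work

**Hypothesis selection.** Minimum distance estimators attain the factor $3$ in total variation (Yatracos, 1985; Devroye and Lugosi, 2001). The work closest to ours is Bousquet et al. (2019), who prove that $3$ is optimal for selectors and $2$ for unrestricted learners. Bousquet et al. (2021) attain $2$ with nearly optimal sample size. Aamand et al. (2025) show that mixing the candidates improves $3$ only to $3-2/m$. For $W_2$, the factor $3$ can be extracted from the theory of tests between convex sets (Le Cam, 1973; Birgé, 2006), because Wasserstein balls are convex. Our lower bound borrows the birthday argument of Bousquet et al. (2019) and combines it with a Euclidean construction.

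**Estimation in Wasserstein distance.** Without a model class, the required sample size is exponential in the dimension (Weed and Bach, 2019; Singh and Póczos, 2018). Arora et al. (2017) discuss the resulting failure of empirical Wasserstein objectives. Gaur et al. (2025) and Sahoo et al. (2026) give sample bounds for flow matching, under a Polyak–Łojasiewicz condition and with access to ERM, respectively. Their benchmark is the best *velocity field* in the class, whereas ours is the best *distribution* that the class generates.

**Tools.** Our transport cost is a weak transport cost in the sense of Gozlan et al. (2017) and Alibert et al. (2019). We use it to form barycenters, as Agueh and Carlier (2011) do for $W_2^2$. The weight update is the Prod rule of Cesa-Bianchi et al. (2007). Choosing each prediction so that a weighted family of tests cannot gain is the idea of defensive forecasting (Vovk et al., 2005). The factor $2$ in squared distance is related to the fact that posterior sampling doubles mean squared error (Blau and Michaeli, 2018).

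## 2 Preliminaries and Problem Formulation

We write $\mu(f)=\int f\,d\mu$ and $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. The quantity $W_2^2(\mu,\nu)$ is the minimum of $\mathbb E|X-Y|^2$ over couplings of $\mu$ and $\nu$. It is convex under mixtures in each argument.

The learner knows distributions $q_1,\dots,q_m$ on $\mathbb R^d$ and receives independent samples $Y_1,\dots,Y_n$ from an unknown distribution $\pi$. Set
$$A_j=W_2^2(q_j,\pi),\qquad A=\min_jA_j=A_{j^*}.$$
Thus $A$ is the squared approximation error of the class.

**Three kinds of learner.**

- An *unrestricted learner* outputs a distribution $\hat\pi$. Its error is $W_2^2(\hat\pi,\pi)$.
- A *randomized selector* outputs a probability vector $\hat w$. Its error is $\sum_j\hat w_jA_j$, the mean squared distance of a model drawn from $\hat w$.
- A *selector* outputs an index $\hat\jmath$. Its error is $A_{\hat\jmath}$.

All three may use internal randomness.

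**Flow models.** Our motivating class consists of the laws at time $1$ of
$$\tfrac{d}{dt}X_t=u^\theta(X_t,t),\qquad X_0\sim\mathcal N(0,I_d).$$
Suppose that $u^\theta(\cdot,t)$ is $L_t$-Lipschitz, and put $K=\exp\int_0^1L_t\,dt$. Benton et al. (2024) show that a root mean square velocity error $\varepsilon$ causes a $W_2$ error of at most $K\varepsilon$. Bounds obtained this way multiply the approximation error by $K$. A bound in terms of $\sqrt A$ can be much smaller, since a field far from the regression target may still generate the right distribution.

**Problem statement.** For each kind of learner, we seek the smallest $c$ for which the guarantee
$$\text{error}\le cA+\epsilon^2\quad\text{with probability at least }1-\delta$$
is attainable with $n$ polynomial in $d$, $D/\epsilon$ and $\log(m/\delta)$. Here $D$ is the diameter of the domain. The corresponding factor in $W_2$ is $\sqrt c$.

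## 3 Our Approach

**Assumption 3.1 (Bounded support).** The distributions $\pi,q_1,\dots,q_m$ are supported on a known compact set $\mathcal X\subset\mathbb R^d$ of diameter at most $D$.

Our main theorem uses nothing else. The faster rate also uses the following condition, which concerns only the models.

**Assumption 3.2 (Poincaré inequality).** For every $j$ and every $f\in C^1(\mathbb R^d)$, we have $\operatorname{Var}_{q_j}(f)\le K^2q_j(|\nabla f|^2)$.

Every $K$-Lipschitz image of a standard Gaussian satisfies this condition.

**Reduction to a finite set.** Choose a finite set $\mathcal Y\subset\mathcal X$ and a measurable rounding map $\mathcal X\to\mathcal Y$ that moves points by at most $\omega$. Rounding one argument of $W_2^2$ changes its value by at most $2D\omega$. None of our estimates depends on $|\mathcal Y|$, and the constants in our theorems are strictly larger than those obtained in the proofs. Taking $\omega$ small, we may therefore assume that $\pi$ is supported on $\mathcal Y$. For the two kinds of selector we round the models as well. For the unrestricted learner we leave them unchanged.

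**A transport cost with a velocity penalty.** Let $\kappa=(\kappa_x)$ be a Markov kernel from $\mathcal X$ to $\mathcal Y$. Draw $X\sim q$ and $\tilde Y\sim\kappa_X$, and write $q\kappa$ for the law of $\tilde Y$. Along the straight path from $X$ to $\tilde Y$, the flow matching loss at time zero is minimized by
$$v(x)=\mathbb E[\tilde Y-X\mid X=x].$$
For $\lambda>0$, define
$$J_\lambda(q,\kappa)=T+\lambda V,\qquad T=\mathbb E|\tilde Y-X|^2,\qquad V=\mathbb E|v(X)|^2. \tag{1}$$
Since $v$ is affine in $\kappa$, this cost is convex in $\kappa$.

Given positive weights $w_j$ that sum to one, consider
$$\min_{r,\kappa_1,\dots,\kappa_m}\ \max_{h_1,\dots,h_m}\ \sum_jw_j\big[J_1(q_j,\kappa_j)+(r-q_j\kappa_j)(h_j)\big], \tag{2}$$
where $r$ is a distribution on $\mathcal Y$ and $h_j:\mathcal Y\to[0,D^2]$. The kernels form weakly compact convex subsets of $L^2(q_j;\mathbb R^{\mathcal Y})$. The objective is convex and weakly lower semicontinuous in the minimizing variables, and affine in the maximizing ones. Sion's minimax theorem therefore gives a saddle point.

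Define the *gain* of model $j$ by $g_j(y)=r(h_j)-h_j(y)$, so that $|g_j|\le D^2$. Optimality of $h_j$ gives
$$(r-q_j\kappa_j)(h_j)=D^2\,\mathrm{TV}(r,q_j\kappa_j), \tag{3}$$
and optimality of $r$ gives
$$\sum_jw_jg_j(y)\le0\qquad\text{for all }y\in\mathcal Y. \tag{4}$$

**The algorithm.** Fix a step size $\eta\le1/(2D^2)$ and set $M_{1,j}=1/m$. For $i=1,\dots,n$:

1. Solve (2) with weights $w_{i,j}=M_{i,j}/\sum_kM_{i,k}$, obtaining a distribution $r_i$ and gains $g_{i,j}$.
2. Read $Y_i$ and set $M_{i+1,j}=M_{i,j}\,(1+\eta g_{i,j}(Y_i))$.

The output is $\hat\pi=\frac1n\sum_ir_i$. There are only finitely many sample sequences, so the choice of saddle points raises no measurability issue.

**Error decomposition.** Write $g_i^*=g_{i,j^*}$ and $\ell_i=\eta^{-1}\log(1+\eta g_i^*(Y_i))$. By convexity,
$$W_2^2(\hat\pi,\pi)\le
\underbrace{\frac1n\sum_i\big[W_2^2(r_i,\pi)-\pi(g_i^*)\big]}_{\mathcal E^{\rm approx}}
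+\underbrace{\frac1n\sum_i\big[\pi(g_i^*)-\ell_i\big]}_{\mathcal E^{\rm stat}}
+\underbrace{\frac1n\sum_i\ell_i}_{\mathcal E^{\rm opt}}. \tag{5}$$
The approximation term is the part of the error that the gain of the best model does not detect. The statistical term compares the expected gain with its observed counterpart. The optimization term is the gain that the best model collects while the weights adapt.

## 4 Theoretical Results

Throughout, $\delta\in(0,1)$ and $\Lambda=\log(2m/\delta)$.

**Theorem 4.1 (Upper bounds).** Under Assumption 3.1, there are an unrestricted learner, a randomized selector and a selector that satisfy the following bounds, each with probability at least $1-\delta$:
$$\begin{aligned}
\text{(a)}&\quad W_2^2(\hat\pi,\pi)\le2A+3D^2\sqrt{\Lambda/n},\\
\text{(b)}&\quad \textstyle\sum_j\hat w_jA_j\le3A+18D^2\sqrt{\Lambda/n},\\
\text{(c)}&\quad A_{\hat\jmath}\le5A+3D^2\sqrt{\Lambda/n}.
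\end{aligned}$$

**Theorem 4.2 (Lower bounds).**

(i) For every $d$ there are two models on $[0,1]^d$ with the following property. For every learner that uses $n\le2^{d/3}$ samples, there is a target with $A=1/4$ on which the error is at least $(c-o(1))A$ with probability at least $1/2-o(1)$. Here $c=2$ for unrestricted learners, $c=3$ for randomized selectors and $c=5$ for selectors. The $o(1)$ terms tend to zero as $d\to\infty$, uniformly over learners.

(ii) Let $m\ge4$ and $\epsilon\le D/8$. There are $m$ models on a set of diameter $D$ for which error at most $\epsilon^2$ with probability $2/3$ requires $n=\Omega(D^4\epsilon^{-4}\log m)$, even when $A=0$.

The optimal values of $c$ are thus $2$, $3$ and $5$.

**Theorem 4.3 (Faster rate).** Let Assumptions 3.1 and 3.2 hold, and let $\gamma\in(0,1]$. With $\eta^{-1}=64(K^2+D^2/\gamma)$, the algorithm satisfies, with probability at least $1-\delta$,
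$$W_2^2(\hat\pi,\pi)\le(2+\gamma)A+130\Big(K^2+\frac{D^2}{\gamma}\Big)\frac{\Lambda}{n}.$$

The proofs of Theorems 4.1(a) and 4.3 treat the three terms of (5) in turn.

**Lemma 4.1 (Approximation Error).** At a saddle point of (2), for every $j$ there is a number $G_j\ge0$ such that
$$W_2^2(r,\pi)-\pi(g_j)\le2A_j-G_j. \tag{6}$$
Under Assumption 3.2, the same number satisfies
$$\pi(g_j^2)\le(16K^2+6D^2)G_j+16D^2A_j+D^2\pi(g_j). \tag{7}$$

**Proof Outline.** Start from $X\sim q_j$ and draw, conditionally independently, an output point $\tilde Y$ and a data point $Y$. Expanding $\mathbb E|\tilde Y-Y|^2$ produces the cross term $-2\mathbb E\langle v(X),Y-X\rangle$. The first-order condition for $J_1$ contains this term with the opposite sign, and adding the two gives (6). The remainder $G_j$ dominates the velocity energy. The velocity is a multiple of the gradient of a dual potential, so the Poincaré inequality converts this energy into the variance bound (7). Appendix A gives the full proof.

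The next two lemmas hold for any gains that are chosen before $Y_i$ is read, satisfy (4), and obey $|g_{i,j}|\le B$ with $\eta B\le1/2$.

**Lemma 4.2 (Statistical Error).** With probability at least $1-\delta$,
$$\mathcal E^{\rm stat}\le\frac{2\eta}{n}\sum_i\pi\big((g_i^*)^2\big)+\frac{\log(1/\delta)}{\eta n}.$$

*Proof.* For $x\ge-1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Hence
$$\mathbb E[e^{-\eta\ell_i}\mid Y_1,\dots,Y_{i-1}]\le\exp\big(-\eta\pi(g_i^*)+2\eta^2\pi((g_i^*)^2)\big).$$
It follows that $\exp\sum_i\big[\eta\pi(g_i^*)-\eta\ell_i-2\eta^2\pi((g_i^*)^2)\big]$ has expectation at most one. Markov's inequality gives the claim. ∎

**Lemma 4.3 (Optimization Error).** For every sample sequence, $\mathcal E^{\rm opt}\le(\log m)/(\eta n)$.

*Proof.* By (4), the total weight $\sum_jM_{i,j}$ never increases. Therefore
$$m^{-1}\exp\Big(\eta\sum_i\ell_i\Big)=M_{n+1,j^*}\le1.\qquad∎$$

**Proof of Theorem 4.1(a).** If $n<2\Lambda$, the bounds of Theorem 4.1 exceed $D^2$ and are trivial. Otherwise take $\eta=B^{-1}\sqrt{\Lambda/(2n)}$, so that $\eta B\le1/2$. Lemmas 4.2 and 4.3 give
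$$\mathcal E^{\rm stat}+\mathcal E^{\rm opt}\le2\eta B^2+\frac{\Lambda}{\eta n}=2\sqrt2\,B\sqrt{\Lambda/n}. \tag{8}$$
Here $B=D^2$, and (6) gives $\mathcal E^{\rm approx}\le2A$. Substituting in (5) proves the claim. ∎

**Proof of Theorem 4.3.** Let $\bar g$ and $\bar G$ be the averages over the $n$ steps of $\pi(g_i^*)$ and $G_{j^*}$. Since $\bar g=\mathcal E^{\rm stat}+\mathcal E^{\rm opt}$, Lemmas 4.2 and 4.3 together with (7) yield
$$(1-2\eta D^2)\,\bar g\le2\eta(16K^2+6D^2)\bar G+32\eta D^2A+\frac{\Lambda}{\eta n}.$$
The right side is nonnegative and $1-2\eta D^2\ge1/2$. Our choice of $\eta$ therefore gives
$$\bar g\le\bar G+\gamma A+\frac{2\Lambda}{\eta n}.$$
By (5) and (6),
$$W_2^2(\hat\pi,\pi)\le2A-\bar G+\bar g\le(2+\gamma)A+128\Big(K^2+\frac{D^2}{\gamma}\Big)\frac\Lambda n.\qquad∎$$

Parts (b) and (c) of Theorem 4.1 are proved in Appendix B, and Theorem 4.2 in Appendix C. We now specialize to flows.

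**Corollary 4.4 (Flow models).** Let $\Theta$ lie in a ball of radius $R$ in $\mathbb R^P$. Suppose that $u^\theta(x,t)$ is continuous, $L_t$-Lipschitz in $x$ and $L$-Lipschitz in $\theta$, with $K=\exp\int_0^1L_t\,dt<\infty$. Let $\pi_\theta$ be the law of the projection of $X_1$ onto $[0,1]^d$, and put
$$\Lambda'=P\log(2+RKL/\epsilon)+\log(2/\delta).$$
For every target $\pi$ on $[0,1]^d$, one can achieve
$$W_2(\hat\pi,\pi)\le\sqrt c\,\inf_\theta W_2(\pi_\theta,\pi)+\epsilon$$
with probability at least $1-\delta$ in each of the following cases:

- $c=2$, with $n=\mathcal O(d^2\Lambda'\epsilon^{-4})$;
- $c=5$ and $\hat\pi=\pi_{\hat\theta}$ for some $\hat\theta\in\Theta$, with $n=\mathcal O(d^2\Lambda'\epsilon^{-4})$;
- $c=2+\gamma$ for $\gamma\in(0,1]$, with $n=\mathcal O((K^2+d/\gamma)\Lambda'\epsilon^{-2})$.

*Proof.* By Grönwall's inequality, the projected flow is $K$-Lipschitz in $X_0$ and $KL$-Lipschitz in $\theta$. The first property gives Assumption 3.2. By the second, restricting to an $\epsilon/(6KL)$-net of $\Theta$ increases the infimum by at most $\epsilon/6$. There is such a net with at most $(1+12RKL/\epsilon)^P$ points. Apply Theorems 4.1 and 4.3 with $D^2=d$ and take square roots. ∎

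In the first two cases the sample size grows only linearly with $\int_0^1L_t\,dt$.

## 5 Conclusion

We have determined the cost of misspecification for generative modeling in $W_2$. The optimal factors are $\sqrt2$, $\sqrt3$ and $\sqrt5$, according to what the learner may output. They are attained with the optimal number of samples, and improving any of them requires exponentially many. Two questions remain open. One is whether $\sqrt2$ can be reached efficiently for natural neural classes. The other is whether the diameter can be removed from the faster rate.

# Appendix

Appendices A and B use two elementary lemmas, which are proved in Appendix D.

## A Proof of Lemma 4.1

Fix $j$ and abbreviate $q=q_j$, $\kappa=\kappa_j$, $h=h_j$ and $g=g_j$. Let $(X,Y)$ be an optimal coupling of $q$ and $\pi$, and put $U=Y-X$, so that $\mathbb E|U|^2=A_j$.

Since $w_j>0$, the kernel $\kappa$ minimizes $J_1(q,\kappa)-(q\kappa)(h)$. Let $\psi$ and $s\ge0$ be given by Lemma D.1 with $\lambda=1$, and define
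$$G_j=2V+\mathbb E\,s(X,Y)\ge0.$$

**Proof of (6).** By Lemma D.1,
$$\mathbb E\,s(X,Y)=A_j+2\mathbb E\langle v(X),U\rangle-T-2V+(q\kappa-\pi)(h).$$
By Lemma D.2 and (3),
$$W_2^2(r,\pi)\le T+A_j-2\mathbb E\langle v(X),U\rangle+(r-q\kappa)(h).$$
Adding these gives
$$W_2^2(r,\pi)+G_j\le2A_j+(r-\pi)(h)=2A_j+\pi(g).$$

**Proof of (7).** Put $\xi=h(Y)+\psi(X)$. On $\mathcal X$ we have $-D^2\le\psi\le2D^2$, so $|\xi|\le3D^2$. The definition of $s$ gives
$$\xi=|U|^2+2\langle v(X),U\rangle-|v(X)|^2-s(X,Y).$$
Hence $\mathbb E|\xi|\le2A_j+G_j$, and $\mathbb E\xi^2\le3D^2(2A_j+G_j)$.

Since $\nabla\psi=-4v$ almost everywhere under $q$, Assumption 3.2 gives
$$\operatorname{Var}\psi(X)\le16K^2V\le8K^2G_j.$$
As $h(Y)=\xi-\psi(X)$, we obtain
$$\operatorname{Var}_\pi(g)\le2\operatorname{Var}\psi(X)+2\mathbb E\xi^2\le(16K^2+6D^2)G_j+12D^2A_j.$$
Finally, (6) implies $\pi(g)\ge-2A_j$. Therefore
$$\pi(g)^2\le D^2|\pi(g)|\le D^2(\pi(g)+4A_j).$$
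The sum of the last two displays is (7). ∎

## B Proof of Theorem 4.1(b) and (c)

In this section all distributions are supported on the finite set $\mathcal Y$.

### B.1 Randomized selectors

We show that for every positive probability vector $w$ there are gains, not depending on $\pi$, that satisfy (4), $|g_j|\le6D^2$ and
$$\sum_kw_kA_k\le3A_j+\pi(g_j)\qquad\text{for every }j\text{ and every }\pi. \tag{9}$$
Given such gains, run the same weight update and output $\hat w=\frac1n\sum_iw_i$. Averaging (9) over the steps with $j=j^*$ gives
$$\sum_k\hat w_kA_k\le3A+\mathcal E^{\rm stat}+\mathcal E^{\rm opt}.$$
Part (b) then follows from (8) with $B=6D^2$, since $12\sqrt2<18$.

**Construction of the gains.** For $\mathbf x=(x_1,\dots,x_m)$, put
$$\bar x=\sum_jw_jx_j,\qquad S(\mathbf x)=\sum_jw_j|x_j-\bar x|^2.$$
For a coupling $\mathbf X$ of $q_1,\dots,q_m$, define
$$v_j(x)=\mathbb E[\bar X-X_j\mid X_j=x],\qquad V_j=\mathbb E|v_j(X_j)|^2,\qquad T_j=\sum_kw_k\mathbb E|X_k-X_j|^2.$$
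Note that $\sum_jw_jT_j=2\mathbb ES(\mathbf X)$.

Choose the coupling that minimizes $2\mathbb ES(\mathbf X)+\sum_jw_jV_j$. Because the marginals are fixed, each $v_j$ is linear in the coupling. The first-order condition then says that the chosen coupling also minimizes the expectation of
$$C(\mathbf x)=2S(\mathbf x)+2\sum_jw_j\langle v_j(x_j),\bar x-x_j\rangle,$$
with the functions $v_j$ held fixed. The minimum value is $\sum_jw_j(T_j+2V_j)$.

Linear programming duality provides functions $\alpha_j$ on the supports of the $q_j$ such that
$$\sum_jw_j\alpha_j(x_j)\le C(\mathbf x),\qquad\sum_jw_jq_j(\alpha_j)=\sum_jw_j(T_j+2V_j).$$
After adding constants whose $w$-average is zero, we may assume that $q_j(\alpha_j)=T_j+2V_j$ for each $j$. Define
$$g_j(y)=\max_{x\in\operatorname{supp}q_j}\Big\{\alpha_j(x)-2\big|y-x+\tfrac12v_j(x)\big|^2\Big\}.$$

**Verification of (4).** Expanding the squares gives
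$$2\sum_jw_j\big|y-x_j+\tfrac12v_j(x_j)\big|^2=C(\mathbf x)+2\sum_jw_j\big|y-\bar x+\tfrac12v_j(x_j)\big|^2\ge\sum_jw_j\alpha_j(x_j).$$
Taking each $x_j$ to be a maximizer in the definition of $g_j(y)$ proves (4).

**Verification of (9).** Couple $Y\sim\pi$ optimally with $X_j$, conditionally independently of the other $X_k$ given $X_j$. With $U=Y-X_j$,
$$\sum_kw_kA_k\le\sum_kw_k\mathbb E|X_k-Y|^2=T_j+A_j-2\mathbb E\langle v_j(X_j),U\rangle.$$
Choosing $x=X_j$ in the definition of $g_j(Y)$ gives
$$\pi(g_j)\ge T_j+\tfrac32V_j-2A_j-2\mathbb E\langle v_j(X_j),U\rangle.$$
These two inequalities imply (9).

**Boundedness.** Applying (9) to point masses gives $g_j\ge-3D^2$. Since $|v_j|\le D$, the oscillation of $g_j$ is at most $\frac92D^2$. If $\min g_j>D^2$, subtract a constant so that the minimum equals $D^2$. This preserves (4). It also preserves (9), whose left side is at most $D^2$. Now $|g_j|\le6D^2$. ∎

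### B.2 Selectors

For each ordered pair $(j,k)$, take a saddle point $(\kappa,h)$ of
$$\min_\kappa\ \max_{h:\mathcal Y\to[0,D^2]}\ J_{1/2}(q_j,\kappa)+(q_k-q_j\kappa)(h).$$
As in (3), we have $(q_k-q_j\kappa)(h)=D^2\,\mathrm{TV}(q_k,q_j\kappa)$. Define
$$f_{jk}(y)=q_k(h)+\min_{z\in\mathcal Y}\{2|y-z|^2-h(z)\}.$$
This function has oscillation at most $2D^2$. We claim that for every $\pi$,
$$A_k-3A_j\le\pi(f_{jk})\le2A_k. \tag{10}$$

For the upper bound, take $z$ to be a draw from $q_k$ that is optimally coupled with $Y\sim\pi$.

For the lower bound, let $x\in\operatorname{supp}q_j$ and $y,z\in\mathcal Y$. Write $u=y-x$, $a=z-x$ and $v=v(x)$. Lemma D.1 with $\lambda=1/2$ gives
$$\begin{aligned}
2|y-z|^2-h(z)&\ge\psi(x)+2|u-a|^2-|a|^2-\langle v,a\rangle+\tfrac12|v|^2\\
&=\psi(x)+\big|a-2u-\tfrac12v\big|^2-2|u|^2-2\langle v,u\rangle+\tfrac14|v|^2\\
&\ge\psi(x)-2|u|^2-2\langle v,u\rangle.
\end{aligned}$$
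Minimize over $z$ and integrate against an optimal coupling $(X,Y)$ of $q_j$ and $\pi$. Since $q_j(\psi)\ge T-(q_j\kappa)(h)$, we obtain
$$\pi(f_{jk})\ge D^2\,\mathrm{TV}(q_k,q_j\kappa)+T-2A_j-2\mathbb E\langle v(X),Y-X\rangle.$$
By Lemma D.2 with $r=q_k$, the right side is at least $A_k-3A_j$. This proves (10).

Let $\pi_n$ be the empirical measure, and select
$$\hat\jmath\in\arg\min_k\max_j\pi_n(f_{jk}).$$
Put $\zeta=D^2\sqrt{2\Lambda/n}$. By Hoeffding's inequality and a union bound over $2m$ events, with probability at least $1-\delta$ we have, for every $k$,
$$\pi(f_{j^*k})\le\pi_n(f_{j^*k})+\zeta,\qquad\pi_n(f_{kj^*})\le\pi(f_{kj^*})+\zeta.$$
On this event, (10) and the choice of $\hat\jmath$ give
$$A_{\hat\jmath}\le3A+\pi_n(f_{j^*\hat\jmath})+\zeta\le3A+\max_k\pi_n(f_{kj^*})+\zeta\le5A+2\zeta.$$
Since $2\sqrt2<3$, part (c) follows. ∎

## C Proof of Theorem 4.2

### C.1 The factors

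We work in $[0,2]^d$. Scaling by $1/2$ at the end divides all squared distances by $4$. We may assume that outputs are supported in the cube, because projecting onto it does not increase the error.

**Construction.** The parity of a vertex of $\{0,2\}^d$ is the parity of its number of nonzero coordinates. For $b\in\{0,1\}$, let $\mathcal V_b$ be the set of vertices of parity $b$, and let $q_b$ be uniform on $\mathcal V_b$. These are the two models.

Fix $b$. Form a random set $S\subset\mathcal V_{1-b}$ by including each vertex independently with probability $\beta=d^{-1/2}$. A draw from the target $\pi_{b,S}$ is generated as follows:

1. Draw $x\sim q_b$.
2. Choose a uniform neighbor of $x$ in $S$. If there is none, choose a uniform neighbor of $x$.
3. Return the midpoint of the chosen edge.

The midpoint is at distance $1$ from $x$ and at distance at least $1$ from every vertex. Hence $A=W_2^2(q_b,\pi_{b,S})=1$.

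**Step 1: the samples do not reveal $b$.** Let $x_1,\dots,x_n$ be the vertices used to generate the samples. Their neighborhoods are pairwise disjoint except with probability at most $n^2d^22^{-d}=o(1)$. When they are disjoint, averaging over $S$ makes the chosen directions independent and uniform.

Let $\nu$ be the uniform distribution on all edge midpoints. For either value of $b$, the law of the sample, averaged over $S$, is therefore within $o(1)$ of $\nu^{\otimes n}$ in total variation.

**Step 2: a geometric estimate.** Define
$$F_b(z)=1+\min\{\operatorname{dist}(z,\mathcal V_b),2\}^2\in[1,5],$$
and fix $\tau\in(0,1)$. We claim that each $z\in[0,2]^d$ has an associated set $Q(z)$ of at most $2^{6/\tau^2}$ vertices with the following property. If $y$ is the midpoint of an edge whose endpoint $a\in\mathcal V_{1-b}$ lies outside $Q(z)$, then
$$|z-y|^2\ge F_b(z)-4\tau. \tag{11}$$

After reflecting coordinates and relabeling the parities if necessary, we may assume that $z\in[0,1]^d$. Let $k$ be the coordinate with $y_k=1$, and let $I=\{l:y_l=2\}$. Then
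$$|z-y|^2=|z|^2+(1-2z_k)+\sum_{l\in I}(4-4z_l)\ge|z|^2-1.$$
If $|z|^2>6$, then (11) holds with $Q(z)=\emptyset$. Otherwise let $H=\{l:z_l>\tau\}$, so that $|H|\le6/\tau^2$. Let $Q(z)$ consist of the vertices supported in $H$. There are two cases.

- Suppose that $I\subset H$. Since $a\notin Q(z)$, we have $a_k=2$ and $k\notin H$. The other endpoint $x$ lies in $\mathcal V_b$, and
$$|z-y|^2=|z-x|^2+1-2z_k\ge|z-x|^2+1-2\tau.$$
- Suppose that there is some $l\in I\setminus H$. The vertex $x=a-2e_l$ lies in $\mathcal V_b$ and differs from $y$ only in coordinates $l$ and $k$. In the difference $|z-y|^2-|z-x|^2$, coordinate $l$ contributes at least $4-4\tau$ and coordinate $k$ at least $-3$. Thus
$$|z-y|^2\ge|z-x|^2+1-4\tau.$$

In both cases (11) follows.

**Step 3: a lower bound for every output.** Let $r$ be any distribution computed from the sample and from independent randomness. Let $N$ be the union of the neighborhoods of $x_1,\dots,x_n$, so that $|N|\le nd$. Condition on the $x_i$, on $S\cap N$, on the sample and on the learner's randomness. Then $r$ is fixed, while each vertex of $\mathcal V_{1-b}\setminus N$ still belongs to $S$ with probability $\beta$.

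Call a point $z$ *exceptional* if $Q(z)$ meets $S\setminus N$. The expected $r$-mass of exceptional points is at most $\beta2^{6/\tau^2}$.

Call a midpoint *atypical* if its endpoint in $\mathcal V_{1-b}$ is not in $S\setminus N$. Such a midpoint can be generated only from a vertex that has no neighbor in $S$ or has a neighbor in $N$. The expected $\pi_{b,S}$-mass of atypical midpoints is therefore at most $e^{-\beta d}+nd^22^{1-d}$.

In any coupling of $r$ and $\pi_{b,S}$, inequality (11) applies unless $z$ is exceptional or $y$ is atypical. As $F_b\le5$,
$$\mathbb E\big(r(F_b)-W_2^2(r,\pi_{b,S})\big)_+\le4\tau+5\big(\beta2^{6/\tau^2}+e^{-\beta d}+nd^22^{1-d}\big).$$
Letting $\tau$ tend to zero slowly enough with $d$ makes the right side $o(1)$. By Markov's inequality,
$$W_2^2(r,\pi_{b,S})\ge r(F_b)-o(1)\quad\text{with probability }1-o(1). \tag{12}$$

**Step 4: the three factors.** Vertices of opposite parity are at distance at least $2$, so $F_0+F_1\ge4$ everywhere. Run an unrestricted learner on a sample from $\nu^{\otimes n}$. For some $b$, the event $\hat\pi(F_b)\ge2$ has probability at least $1/2$. By Step 1 and (12), the error of the learner on $\pi_{b,S}$ is at least $2-o(1)$ with probability at least $1/2-o(1)$.

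Next, $F_b=5$ on $\mathcal V_{1-b}$. Thus (12) shows that $W_2^2(q_{1-b},\pi_{b,S})\ge5-o(1)$ with probability $1-o(1)$. On a sample from $\nu^{\otimes n}$, a randomized selector satisfies $\hat w_{1-b}\ge1/2$ with probability at least $1/2$ for some $b$. Likewise, a selector returns $1-b$ with probability at least $1/2$ for some $b$. By Step 1, their errors on $\pi_{b,S}$ are at least $3-o(1)$ and $5-o(1)$, respectively, with probability at least $1/2-o(1)$.

These probabilities are averages over $S$, so in each case some fixed $S$ satisfies the same bound. This proves (i). ∎

### C.2 The sample size

This is a standard packing argument. Let $k=\lceil8\log m\rceil$, and take $2k$ points at mutual distance $D$, labeled $(l,\pm)$ for $1\le l\le k$. On this set, $W_2^2=D^2\,\mathrm{TV}$.

The Gilbert–Varshamov bound gives $m$ vectors $\sigma\in\{\pm1\}^k$ at pairwise Hamming distance at least $k/4$. Put $\alpha=25\epsilon^2/D^2\le1/2$ and
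$$q_\sigma(l,\pm)=\frac{1\pm\alpha\sigma_l}{2k}.$$
Any two of these models are at $W_2$ distance at least $D\sqrt\alpha/2>2\epsilon$, and their Kullback–Leibler divergence is at most $4\alpha^2$.

An output within $\epsilon$ of the target identifies it. This also covers randomized selectors, by passing to the mixture $\sum_j\hat w_jq_j$. Fano's inequality therefore requires $4n\alpha^2+\log2\ge\frac23\log m$. For $m\ge4$ this gives $n\ge(\log m)/(24\alpha^2)$, which proves (ii). ∎

## D Intermediate Lemmas

For a distribution $\rho$ on $\mathcal Y$, let $\bar\rho$ denote its mean. The quantities $v$, $T$ and $V$ are those of (1).

**Lemma D.1 (First-order condition).** Fix $\lambda>0$ and $h:\mathcal Y\to\mathbb R$. Suppose that $\kappa$ minimizes $J_\lambda(q,\kappa)-(q\kappa)(h)$, and define, for $x\in\mathbb R^d$,
$$\psi(x)=\min_\rho\big\{\rho(|\cdot-x|^2)+\lambda|\bar\rho-x|^2-\rho(h)\big\}.$$
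Then $\psi\in C^1(\mathbb R^d)$ and $q(\psi)=T+\lambda V-(q\kappa)(h)$. For $q$-almost every $x$, we have $\nabla\psi(x)=-2(1+\lambda)v(x)$ and, for all $y\in\mathcal Y$,
$$s(x,y):=|y-x|^2+2\lambda\langle v(x),y-x\rangle-\lambda|v(x)|^2-h(y)-\psi(x)\ge0.$$

*Proof.* Let $\Phi_x(\rho)$ be the expression in braces, so that $\kappa$ minimizes $\int\Phi_x(\kappa_x)\,dq(x)$. Fix $y$, and move $\kappa_x$ toward the point mass at $y$ for $x$ in an arbitrary measurable set. Optimality shows that the directional derivative
$$|y-x|^2+2\lambda\langle v(x),y-x\rangle-\lambda|v(x)|^2-h(y)-\Phi_x(\kappa_x)$$
is nonnegative almost everywhere. Since $\mathcal Y$ is finite, this holds for all $y$ simultaneously. Convexity of $\Phi_x$ then gives $\Phi_x(\kappa_x)=\psi(x)$. This proves both $s\ge0$ and the formula for $q(\psi)$.

The function $\Phi_x$ is the sum of a linear function of $\rho$ and a strictly convex function of $\bar\rho$. All its minimizers therefore have the same mean. By Danskin's theorem, $\psi$ is differentiable with gradient $2(1+\lambda)(x-\bar\rho)$, where $\rho$ is any minimizer. Finally, $(1+\lambda)|x|^2-\psi(x)$ is a maximum of affine functions, and a differentiable convex function is continuously differentiable. ∎

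**Lemma D.2 (Coupling through a model).** Let $(X,Y)$ be an optimal coupling of $q$ and $\pi$. For every kernel $\kappa$ and every distribution $r$ on $\mathcal Y$,
$$W_2^2(r,\pi)\le T+W_2^2(q,\pi)-2\mathbb E\langle v(X),Y-X\rangle+D^2\,\mathrm{TV}(r,q\kappa).$$

*Proof.* Draw $\tilde Y\sim\kappa_X$, conditionally independently of $Y$ given $X$. Then
$$\mathbb E|\tilde Y-Y|^2=T+W_2^2(q,\pi)-2\mathbb E\langle v(X),Y-X\rangle.$$
Couple $Z\sim r$ with $\tilde Y$ so that $\mathbb P(Z\ne\tilde Y)=\mathrm{TV}(r,q\kappa)$. The claim follows by taking expectations in
$$|Z-Y|^2\le|\tilde Y-Y|^2+D^2\mathbf 1_{\{Z\ne\tilde Y\}}.\qquad∎$$
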